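# THE PRICE OF SEQUENTIAL DYNAMIC MODEL SELECTION UNDER THE KRICHEVSKY–TROFIMOV CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Dynamic model selection (DMS)* chooses a sequence of models for a time series by minimizing a total code-length, in which model transitions are encoded with the Krichevsky–Trofimov estimator. A sequential DMS algorithm must fix each model after looking only $B$ steps ahead. This paper determines what that constraint costs. The number of models and the largest jump $d$ are fixed, and we take the worst case over data of size $n$ whose per-step log-likelihood ratios are $O(\ln n)$.

For deterministic algorithms with $\ln n\ll B\ll n/\ln n$, we show that every guarantee expressed in the number of change points is matched, up to $o(n)$, by an algorithm with *fixed* transition probabilities. The minimax excess over batch DMS is then $n\ln(d+1)+o(n)$ nats.

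Randomized algorithms do better. Suppose that the expected excess over the best single model may be at most $R$. Then the optimal cost per change point, against model sequences with $m\gg R$ change points, is
$$\ln\frac{dn}{m}+\ln\ln\frac mR+\gamma+o(1),$$
where $\gamma$ is Euler's constant. This holds whenever $(n/R)\ln n\ll B\le n/\ln^2(m/R)$, and one algorithm attains it for all such $m$ at once.

## 1. INTRODUCTION

We are concerned with time series for which the best probabilistic model changes over time. Yamanishi and Maruyama [9] formulated the tracking of such changes through the minimum description length (MDL) principle, under the name *dynamic model selection*. One selects the model sequence that minimizes the code-length of the data plus that of the model sequence. The rate of change is unknown, so the transitions are encoded with the Krichevsky–Trofimov (KT) estimator [4].

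The batch algorithm of [9] reads all the data before it answers. Sakurai and Yamanishi [8],[10] introduced a sequential setting with a window of size $B$, and an algorithm SDMS for it. Their bound [10, Theorem 5] resembles the batch bound, but its minimum ranges only over model sequences generated by the algorithm itself. It leaves open how close a sequential algorithm can come to the batch optimum. We know of no earlier lower bound for this question.

Two known results suggest that the gap should be small. For objectives that are additive over time, Garg and Pichkhadze [1] showed that decoding with latency $B$ has optimal competitive ratio $1+\Theta(1/B)$. For mixture codes, which need not select a model sequence, the switching rate can be learned at logarithmic cost [7]. The KT code-length, however, is a concave function of the transition counts. Jalali, Montanari and Weissman [2] observed that such a term can be replaced by a suitable tangent, but the right tangent depends on the whole data sequence.

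Our problem is also related to learning with non-additive objectives, where the best value in hindsight can be unattainable [6], and to prediction with almost no loss against a default strategy [3]. The closest algorithmic work is that of Lotker, Patt-Shamir and Rawitz [5] on multislope ski rental. Like them, we couple all decisions through one random draw and invest a surplus as soon as it appears. They optimize a ratio against an unknown stopping time. We need additive bounds against arbitrary data.

We give matching upper and lower bounds for both deterministic and randomized algorithms, assuming per-step log-likelihood ratios of order $\ln n$. Suppose that an algorithm may lose at most $R$ against the best single model, where $(B+n/B)\ln n\ll R\ll m$. The best cost per change point against sequences with $m$ change points is then as follows.

| Algorithm | Cost per change point |
|---|---|
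| Batch [9],[10] | at most $\ln(dn/m)+1+o(1)$ |
| Sequential, deterministic (Section 3) | $\ln(dn/m)+\ln(m/R)+o(1)$ |
| Sequential, randomized (Section 4) | $\ln(dn/m)+\ln\ln(m/R)+\gamma+o(1)$ |

For example, let $d=1$, $B=\sqrt n$, $R=n^{0.6}$ and $m=n^{0.9}$. To first order, the deterministic cost is four times the batch cost, while the randomized cost equals it.

Section 5 shows that keeping a bounded list of candidate sequences, as the pseudo-code of SDMS does, still leaves a linear excess for every $B\le n/2$.

## 2. BATCH AND SEQUENTIAL DYNAMIC MODEL SELECTION

We use the framework of [10], with code-lengths in nats. Fix integers $d\ge1$ and $K>2d$, and let $\mathcal K=\{1,\dots,K\}$. To simplify formulas, we index the data as $x_0,\dots,x_n$ with $n$ even and sufficiently large. The *loss* of model $k$ at time $t$ is $\ell_t(k)=-\ln P(x_t|x^{t-1}:k)$.

A *model sequence* $\mathbf k=(k_0,\dots,k_n)$ satisfies $|k_t-k_{t-1}|\le d$. Let $N_r$ be the number of its transitions of size $r$, and let $m(\mathbf k)=N_1+\dots+N_d$ be its number of change points. A transition from $k$ to $k'$ of size $r\ge1$ has a *sign cost* $\sigma(k,k')=\ln2$ if both $k+r$ and $k-r$ belong to $\mathcal K$. All other transitions have sign cost $0$. The DMS criterion [10, (4)] is $\mathcal L=\Lambda+Q$, where
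$$\Lambda(\mathbf k)=\ln K+\sum_{t=0}^n\ell_t(k_t)+\sum_{t=1}^n\sigma(k_{t-1},k_t),$$
$$Q(\mathbf k)=-\ln\left\{\frac{\Gamma(\frac{d+1}2)}{\Gamma(n+\frac{d+1}2)}\prod_{r=0}^d\frac{\Gamma(N_r+\frac12)}{\Gamma(\frac12)}\right\}.$$
Batch DMS attains $\min_{\mathbf k}\mathcal L(\mathbf k)$.

With $H$ denoting entropy, the KT code-length satisfies [4]
$$0\le Q(\mathbf k)-nH\left(\frac{N_0}n,\dots,\frac{N_d}n\right)\le\frac d2\ln n+O(1).\tag{1}$$
Put $F(x)=x\ln(edn/x)$ and $m=m(\mathbf k)$. We have $m-m^2/n\le(n-m)\ln\frac n{n-m}\le m$ and $m^2\le d\sum_{r\ge1}N_r^2$. Hence (1) and concavity give
$$\sum_{r=1}^d\left(N_r\ln\frac{en}{N_r}-\frac{dN_r^2}n\right)\le Q(\mathbf k)\le F(m)+O(\ln n).\tag{2}$$

Throughout, we assume that the losses at any one time differ by at most $C=\kappa\ln(4dn)$, where $\kappa\ge4$ is fixed. Implied constants depend only on $K,d,\kappa$. A constant added to all losses at one time cancels in every comparison, so the input may be regarded as a *table* $(\ell_t(k))$ with entries in $[0,C]$.

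Every such table arises from one fixed family of memoryless models. Let model $k$ be the Gaussian distribution on $\mathbf R^K$ with identity covariance and mean the $k$-th unit vector, and take $x_t=-(\ell_t(1),\dots,\ell_t(K))$. All our lower bounds therefore hold for this family.

**Definition 1 (Sequential DMS algorithm)** *A sequential algorithm with window $B$, $1\le B\le n$, outputs a model sequence $\hat{\mathbf k}$ in which $\hat k_t$ depends only on the losses up to time $t+B$ and, if the algorithm is randomized, on its random bits. It may know $n$, and its computation time is unrestricted.*

**Definition 2 (Guaranteed penalty)** *An algorithm guarantees the penalty $\varphi:\{0,\dots,n\}\to\mathbf R\cup\{\infty\}$ if, for every table and every model sequence $\mathbf k$,*
$$\mathbb E\,\mathcal L(\hat{\mathbf k})\le\Lambda(\mathbf k)+\varphi(m(\mathbf k)).$$
*The expectation is over the random bits, with the table fixed.*

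Thus $\varphi(0)$ bounds the excess over the best single model, and $\varphi(m)/m$ is the cost per change point. By (2), batch DMS guarantees $F(m)+O(\ln n)$.

For the upper bounds, we cut time into $J=O(n/B)$ consecutive blocks of length at most $B$, as in [1]. For a model sequence $\pi$ on block $j$, let $\Lambda_j(\pi)$ be the sum of its losses and sign costs inside the block.

**Lemma 3 (Joining blocks)** *Suppose that a sequence $\pi_j$ on block $j$ is chosen from the losses up to the end of that block. Then a sequential algorithm with window $B$ can output $\hat{\mathbf k}$ with*
$$\Lambda(\hat{\mathbf k})\le\sum_j\Lambda_j(\pi_j)+O(J\ln n),\qquad m(\hat{\mathbf k})=\sum_jm(\pi_j)+O(J).$$

*Proof.* Output $\pi_1$ on the first block. On a later block of length at least $K$, walk in steps of size at most one from the previous output to the $K$-th entry of $\pi_j$, and then follow $\pi_j$. On a shorter block, repeat the previous output. This affects $O(1)$ entries and transitions per block. □

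For the lower bounds, we use *round tables*. In such a table each model is, at each time, either *open*, with loss in $[0,C/2]$, or *closed*, with loss $C$. At even times only model 1 is open, and its loss is $0$. Time $2j-1$ is called *round* $j$, for $j=1,\dots,T=n/2$. Its open models are $1+r$, where the *symbol* $r$ ranges over a nonempty set $O_j\subset\{0,\dots,d\}$.

A sequence is *regular* if it uses only open models. For a regular sequence, $N_r$ is twice the number of rounds with symbol $r$. Since $K>2d$, each round with a nonzero symbol incurs exactly one sign cost $\ln 2$. The *cost* of a symbol is its loss plus its sign cost.

**Lemma 4 (Round tables)** *On a round table the following hold.*

*(a) Replacing every closed entry of a model sequence by the smallest open model does not increase $\mathcal L$.*

*(b) If $\mathbf k'$ is regular and $0\le m\le n$, there is a model sequence $\mathbf k$ with $m(\mathbf k)=m$ and $\Lambda(\mathbf k)\le\Lambda(\mathbf k')+O((|m-m(\mathbf k')|+1)\ln n)$.*

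*Proof.* (a) If $v$ entries are replaced, the loss falls by at least $vC/2\ge2v\ln(4n)$. At most $2v$ transitions change. Each raises the sign cost by at most $\ln2$. Each also moves at most one count from some $N_r$ to another $N_{r'}$, which raises $Q$ by $\ln\frac{N_r-1/2}{N_{r'}+1/2}\le\ln(2n)$.

(b) For even $m$, alter $|m-m(\mathbf k')|/2$ symbols between zero and nonzero, using closed models if necessary. For odd $m$, do this for $m-1$, arrange by at most two more alterations that the first symbol is zero, and set $k_0=2$. Each alteration costs $O(\ln n)$. □

The replacement in (a) needs no look-ahead. We may therefore assume that sequential algorithms output regular sequences on round tables.

## 3. DETERMINISTIC SEQUENTIAL DMS

For $\alpha\in\mathcal A=[1/n,1-1/n]$, define
$$\tau_\alpha(m)=m\ln\frac d\alpha+(n-m)\ln\frac1{1-\alpha}.$$
This is the code-length of the transition sizes under the fixed probabilities $\alpha_0=1-\alpha$ and $\alpha_1=\dots=\alpha_d=\alpha/d$. It is linear in $m$, with slope at most $\ln(dn)$ in absolute value.

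**Theorem 5 (Penalties attainable by deterministic algorithms)**

*(a) For every $\alpha\in\mathcal A$, a deterministic algorithm with window $B$ guarantees $\tau_\alpha+O((n/B)\ln n)$.*

*(b) If a deterministic algorithm with window $B$ guarantees $\varphi$, then there is a single $\alpha\in\mathcal A$ such that*
$$\varphi(m)\ge\tau_\alpha(m)-O(B\ln n)\qquad(m=0,\dots,n).$$

*Proof.* (a) Let $\lambda$ be the slope of $\tau_\alpha$. Choose $\pi_j$ to minimize $\Lambda_j(\pi)+\lambda m(\pi)$, and apply Lemma 3. By (1) and Gibbs' inequality, $Q(\hat{\mathbf k})\le\tau_\alpha(m(\hat{\mathbf k}))+O(\ln n)$. Now compare $\pi_j$ with the restriction of $\mathbf k$ to block $j$. These restrictions omit at most $J$ transitions, so the claim follows.

(b) We first fix $\alpha\in\mathcal A$ and construct a round table on which the algorithm changes models at rate about $\alpha$.

Give symbol $r$, whenever it is open, the cost $2\ln(dn\alpha_r)+\ln2$. The corresponding losses lie in $[0,C/2]$. There is then a constant $\Lambda_*$ such that every regular sequence satisfies
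$$\Lambda(\mathbf k)=\Lambda_*-\tau_\alpha(m(\mathbf k)).\tag{3}$$
Let $r\in O_j$ if and only if the algorithm used $r$ fewer than $\alpha_rT$ times in rounds $1,\dots,j-B-1$. Those outputs depend only on losses before round $j$, so the table is well defined. The sets $O_j$ are nonempty, and they decrease with $j$.

The algorithm uses symbol $r$ at most $\alpha_rT+B+1$ times. Thus $N_r\le\alpha_rn+2(B+1)$ for all $r$. Since $\sum_rN_r=n$, we get $m(\hat{\mathbf k})=\alpha n+O(B)$. We also have
$$N_r\ln\frac{N_r}{\alpha_rn}\le(N_r-\alpha_rn)_+\,(1+\ln(dn))=O(B\ln n).$$
By (1) and (3),
$$\mathcal L(\hat{\mathbf k})\ge\Lambda_*-\sum_{r=0}^dN_r\ln\frac{N_r}{\alpha_rn}\ge\Lambda_*-O(B\ln n).\tag{4}$$

Choose $r^*\in O_T$. This symbol is open in every round, so we may replace the symbols of $\hat{\mathbf k}$ by $r^*$ one at a time. If $r^*=0$, this gives regular sequences with every even number of change points in $[0,m(\hat{\mathbf k})]$. Otherwise it gives every even number in $[m(\hat{\mathbf k}),n]$. Combine Lemma 4(b), (3), (4) and the guarantee. For some $\Delta=O(B\ln n)$ independent of $\alpha$, we obtain
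$$\varphi(m)\ge\tau_\alpha(m)-\Delta\quad\text{either for all }m\le\alpha n+1\text{ or for all }m\ge\alpha n-1.\tag{5}$$

Next we let $\alpha$ vary. Put
$$I_m=\{\alpha\in\mathcal A:\tau_\alpha(m)\le\varphi(m)+\Delta\}.$$
This is a closed interval, since $\tau_\alpha(m)$ is convex in $\alpha$. It contains the point of $\mathcal A$ nearest to $m/n$, because at that point $m$ lies in both ranges of (5).

Suppose that $I_m$ lies strictly to the left of $I_{m'}$, and take $\alpha$ strictly between them. Then $m\le\alpha n+1$ and $m'\ge\alpha n-1$, so both alternatives in (5) fail. Hence the intervals meet pairwise, and therefore have a common point. □

**Corollary 6 (Minimax excess and cost per change point)**

*(a) If $\ln n=o(B)$ and $B=o(n/\ln n)$, the smallest worst-case value of $\mathcal L(\hat{\mathbf k})-\min_{\mathbf k}\mathcal L(\mathbf k)$ over deterministic algorithms with window $B$ is $n\ln(d+1)+o(n)$.*

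*(b) If $(B+n/B)\ln n=o(R)$ and $R=o(m)$, the smallest $\varphi(m)$ that such an algorithm can guarantee subject to $\varphi(0)\le R$ is $m(\ln(dn/R)+o(1))$.*

*Proof.* (a) Take $\alpha=d/(d+1)$, so that $\tau_\alpha\equiv n\ln(d+1)$. The upper bound follows from Theorem 5(a) and $Q\ge0$. On the table constructed above, the sequence that always uses $r^*$ has $Q=O(\ln n)$. Now (3) and (4) give the lower bound.

(b) The $\alpha$ of Theorem 5(b) satisfies $\alpha n\le\tau_\alpha(0)\le(1+o(1))R$, and $\varphi(m)\ge m\ln(d/\alpha)-o(R)$. Conversely, apply Theorem 5(a) with a suitable $\alpha=(1-o(1))R/n$. □

Theorem 5 shows that, up to the stated error terms, estimating the transition probabilities gives a deterministic algorithm no guarantee beyond those of a rate fixed in advance.

## 4. RANDOMIZED SEQUENTIAL DMS

The table of Section 3 depends on the outputs of the algorithm, so it does not apply to randomized algorithms. We first prove a lower bound that does, and then give an algorithm that attains it.

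We write $L=\ln(m/R)$, and $L_0$ denotes a sufficiently large constant. Euler's constant enters through
$$\int_0^\infty e^{-y}\ln y\,dy=-\gamma,\qquad\int_0^\infty ye^{-y}\ln y\,dy=1-\gamma.\tag{6}$$

**Theorem 7 (Lower bound for randomized algorithms)** *Let $R\ge\ln n$, $m\le n$, $L\ge L_0$ and $B\le n/L^2$. If a randomized algorithm with window $B$ guarantees $\varphi$ with $\varphi(0)\le R$, then*
$$\varphi(m)\ge m\left(\ln\frac{dn}m+\ln L+\gamma-O\left(\frac{\ln L}L\right)\right).$$

The idea is to offer changes that pay off only after many of them have been made. The offers may stop at any time, so the probability of having started can grow only at a bounded exponential rate.

*Proof.* Put
$$s=\frac m{d(L-\ln L)},\qquad g=\ln\frac ns+\theta,$$
where $\theta\in[0,\gamma]$ will be chosen below. Since $m\ge e^L$, we have $1\le s\le n/(2d)$.

*1) The tables.* Let $S=\lfloor m/(2d)\rfloor$ and $D=\lfloor T/S\rfloor\ge d$. Divide the first $SD$ rounds into $S$ stages of $D$ rounds.

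For $0\le j\le S$, define a round table $\mathcal T_j$ as follows. In the $r$-th round of each of the first $j$ stages ($r=1,\dots,d$), the open symbols are $0$ and $r$, with losses $2g+\ln2\le C/2$ and $0$ respectively. In every other round only symbol $0$ is open, with loss $0$.

Let $\mathbf 1$ be the constant sequence at model 1. On each of these tables, a regular sequence has $\Lambda(\mathbf k)=\Lambda(\mathbf 1)-g\,m(\mathbf k)$. By (2),
$$\mathcal L(\hat{\mathbf k})\ge\Lambda(\mathbf 1)-\sum_{r=1}^d\Pi(N_r),\qquad\Pi(x)=x\left(\ln\frac xs+\theta-1\right)+\frac{dx^2}n.\tag{7}$$
The function $\Pi$ is convex on $[0,\infty)$, and $\Pi(0)=0$. Since $\varphi(0)\le R$,
$$\mathbb E\sum_{r=1}^d\Pi(N_r)\ge-R\quad\text{on every }\mathcal T_j.\tag{8}$$

*2) The window.* Let $M_r(t)$ be the number of transitions of size $r$ that the algorithm makes in the first $t$ stages of $\mathcal T_S$. Extend it linearly to real $t\in[0,S]$, so that $0\le M_r'\le2$.

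Put $b=\lceil B/(2D)\rceil$ and $h=2(b+1)$. Since $D\ge dn/(2m)$, we have $h=O(m/L^2)=O(s/L)$.

Run the algorithm with the same random bits on $\mathcal T_j$, where $j=\min\{\lceil t\rceil+b,S\}$. The two outputs agree through stage $\lceil t\rceil$. Hence the final counts on $\mathcal T_j$ satisfy $M_r(t)\le N_r\le M_r(t)+h$. Define the convex function
$$\Pi^+(x)=\max\{\Pi(x),\Pi(x+h)\}.$$
By convexity of $\Pi$ and (8),
$$\mathbb E\sum_{r=1}^d\Pi^+(M_r(t))\ge-R\qquad(0\le t\le S).\tag{9}$$
Since $h/s$ is small, $\Pi(h)\le0$, and so $\Pi^+(0)=0$.

*3) The potential.* Let $X$ be exponentially distributed with mean $s$, and put $V(x)=\mathbb E\,\Pi^+(x+X)$. By (6),
$$\mathbb E\,\Pi(X)=s(\theta-\gamma)+2ds^2/n.$$
Moreover $\Pi'(x)=\ln(x/s)+\theta+2dx/n\le2x/s$, which gives $0\le\Pi^+(x)-\Pi(x)\le2h(x+h)/s$. Therefore
$$s(\theta-\gamma)\le V(0)\le s(\theta-\gamma+O(1/L)).$$
By continuity, we can choose $\theta=\gamma-O(1/L)$ so that $V(0)=0$.

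The function $V$ is convex. Differentiating $V(x)=s^{-1}e^{x/s}\int_x^\infty\Pi^+(y)e^{-y/s}dy$ gives $V'=(V-\Pi^+)/s$. In particular $V'(0)=0$. It follows that $V'\ge0$ and $V\ge\Pi^+\ge\Pi$ on $[0,\infty)$.

Let $v(t)=\mathbb E\sum_rV(M_r(t))$, so that $v(0)=0$. At non-integer $t$, (9) gives
$$v'(t)\le2\,\mathbb E\sum_rV'(M_r(t))\le\frac2s(v(t)+R).$$
Hence $v(S)\le Re^{2S/s}\le Re^{L-\ln L}=m/L$.

*4) The comparison.* On $\mathcal T_S$, (7) now gives $\mathbb E\,\mathcal L(\hat{\mathbf k})\ge\Lambda(\mathbf 1)-m/L$. Apply Lemma 4(b) to the sequence that takes every open nonzero symbol. It yields a sequence with exactly $m$ change points and $\Lambda\le\Lambda(\mathbf 1)-gm+O(\ln n)$. Thus
$$\varphi(m)\ge gm-m/L-O(\ln n).$$
Finally, $g=\ln(dn/m)+\ln(L-\ln L)+\gamma-O(1/L)$ and $\ln n\le R=me^{-L}$. □

Next we introduce an algorithm, denoted RDMS and shown in Fig. 1. It rests on two ideas.

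*1) Blocks as lists of offers.* The best code-length on a block, as a function of the number of changes, is replaced by its convex minorant. Each successive decrease of the minorant is an *offer*: the gain from making one more change.

*2) Self-financing policies.* We simulate policies $i=0,1,\dots$, of increasing boldness, and follow one chosen at random. A policy that has made many changes pays a low price for the next one. Policy $i$ accepts an offer exactly when it and all bolder policies together make an expected surplus on it.

---

**Randomized Sequential DMS Algorithm: RDMS**

Given $n,B,R$, put $\zeta=1/(1+\ln n)$, $\eta=\zeta^2$, $q=e^{-\eta}$, and
$$w_i=(1-q)q^i,\qquad a_i=\frac{Re^{i\eta}}{(2+i\eta)^2}\qquad(i=0,1,\dots).$$

**Step 1. Initialization.** Set $M_i=0$ for all $i$. Draw $I$ with $\mathrm{Prob}[I=i]=w_i$.

**Step 2. Model Sequence Search.** For each block $j$, with $b_j$ internal transitions, do the following.

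[Offers] Compute $G_j(\nu)=\min\{\Lambda_j(\pi):m(\pi)=\nu\}$ for $0\le\nu\le b_j$, and its greatest convex minorant $\hat G_j$. The offers are the numbers $\hat G_j(\nu-1)-\hat G_j(\nu)$ for $1\le\nu\le b_j$.

[Acceptance] For each offer $g$ in turn, compute
$$u_i=\max\{a_i,M_i\},\qquad c_i=\ln\frac{dn}{u_i},\qquad\lambda_i=\sum_{l\ge0}w_lc_{i+l}.$$
Then every policy $i$ with $\lambda_i<g$ accepts and increases $M_i$ by one.

[Selection] Let $\nu_j$ be the number of offers in this block accepted by policy $I$. Write $(\nu_j,\hat G_j(\nu_j))$ as a convex combination of at most two points $(\nu,G_j(\nu))$. Draw one of them with these weights, and let $\pi_j$ attain it.

**Step 3. Output.** As each $\pi_j$ is found, join it to the output by Lemma 3.

Figure 1. Randomized Sequential DMS Algorithm: RDMS

---

Dynamic programming computes each $G_j$ in time $O(B^2)$. There are at most $n$ offers, so $c_i$ is constant when $a_i\ge n$, and only $O(\ln^3n)$ policies need to be simulated. Apart from data-independent constants, RDMS uses $O(n(B+\ln^3n))$ operations on real numbers.

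**Theorem 8 (Coding-theoretic bound for RDMS)** *There is a constant $\kappa_1$ such that, if $R\ge\kappa_1(n/B)\ln n$, then RDMS has window $B$ and guarantees a penalty with $\varphi(0)\le R$ and*
$$\varphi(m)\le m\left(\ln\frac{dn}m+\ln L+\gamma+O\left(\frac{\ln L}L\right)\right)$$
*simultaneously for all $m\le n$ with $L=\ln(m/R)\ge L_0$.*

*Proof.* We take $\kappa_1$ large enough that $a_0=R/4\ge1$. The sequence $a_i$ is non-decreasing and tends to infinity.

If $M_i$ is non-decreasing in $i$, then $\lambda_i$ is non-increasing and tends to $-\infty$. The policies accepting an offer $g$ then form a set $\{i\ge i^*\}$, and $M_i$ remains non-decreasing. By induction this holds throughout. Define the *surplus* of the offer, using the values before the update, by
$$\rho=\sum_{i\ge i^*}w_i(g-c_i)=q^{i^*}(g-\lambda_{i^*})>0.$$

*1) The total code-length.* Condition on $I=i$. The offers of a block are non-increasing, so $\mathbb E\Lambda_j(\pi_j)=\hat G_j(\nu_j)$ is at most $G_j(0)$ minus the sum of the offers accepted in that block. Also $\mathbb E\sum_jm(\pi_j)$ equals the final value of $M_i$.

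The function $F$ is concave and changes by $O(\ln n)$ between consecutive integers in $[0,n]$. By (2), Lemma 3 and Jensen's inequality,
$$\mathbb E\,Q(\hat{\mathbf k})\le F(M_i)+O(J\ln n).$$
Since $\int_0^a\ln(a/x)dx=a$,
$$F(M_i)=\int_0^{M_i}\ln\frac{dn}x\,dx\le a_i+\sum_{x=0}^{M_i-1}\ln\frac{dn}{\max\{a_i,x\}}.$$
The last sum is the sum of the prices $c_i$ over the offers accepted by policy $i$. Furthermore,
$$\sum_iw_ia_i\le\eta R\sum_i(2+i\eta)^{-2}\le3R/4.$$
Choose $\kappa_1$ so that the $O(J\ln n)$ terms total at most $R/4$. Averaging over $I$ gives
$$\mathbb E\,\mathcal L(\hat{\mathbf k})\le\sum_jG_j(0)+R-\sum_{\rm offers}\rho.\tag{10}$$
Every constant sequence has $\Lambda\ge\sum_jG_j(0)$. This proves $\varphi(0)\le R$.

*2) An inequality for one offer.* Fix $m$, and put
$$s=m/L,\qquad\lambda^\circ=\ln(dn/s)-1+\gamma+\zeta\ge0.$$
These quantities are used only in the analysis. Let $E_1(z)=\int_z^\infty e^{-y}dy/y$, and associate with the offer the number
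$$\psi=\eta\sum_{i\ge i^*}E_1(u_i/s)\ge0.$$
We claim that
$$\rho+\psi\ge(g-\lambda^\circ)_+.\tag{11}$$

For $y>0$, the function $z\mapsto E_1(z)+e^{-y}\ln z$ has derivative $(e^{-y}-e^{-z})/z$, so it is smallest at $z=y$. Since $\int_0^\infty E_1=1$, (6) shows that a positive step function $z(y)$ satisfies
$$\int_0^\infty\left(E_1(z(y))+e^{-y}\ln z(y)\right)dy\ge1-\gamma.$$
Take $z(y)=u_{i^*+l}/s$ for $l\eta\le y<(l+1)\eta$. The left side equals $\psi+\ln(dn/s)-\lambda_{i^*}$. Hence
$$\lambda_{i^*}+\zeta\le\lambda^\circ+\psi.\tag{12}$$

If $i^*=0$, then $\rho=g-\lambda_0$, and (11) follows.

For the other case, note that for $i\ge1$ we have $u_{i+l}\le\max\{n,e^{(l+1)\eta}a_{i-1}\}$ and $u_{i-1}\ge a_{i-1}\ge1$. Therefore
$$\lambda_{i-1}-\lambda_i=(1-q)\sum_{l\ge0}w_l\ln\frac{u_{i+l}}{u_{i-1}}\le(1-q)\ln n+\eta\le\zeta.$$
If $i^*\ge1$, policy $i^*-1$ rejects the offer, so $g\le\lambda_{i^*-1}\le\lambda_{i^*}+\zeta$. Now (12) gives (11) again.

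*3) The sum of $\psi$.* Policy $i$ accepts at most once at each value of $M_i$. We have
$$\sum_{x=0}^\infty E_1\left(\frac{\max\{a,x\}}s\right)\le E_1\left(\frac as\right)+\int_0^\infty E_1\left(\frac{\max\{a,x\}}s\right)dx=E_1\left(\frac as\right)+se^{-a/s}.$$
Consequently,
$$\sum_{\rm offers}\psi\le\eta\sum_{i\ge0}\left(E_1(a_i/s)+se^{-a_i/s}\right).$$

Put $y_0=L+2\ln L$. Since $E_1(z)\le\ln(1+1/z)$ and $a_i\ge R/4$, the indices with $i\eta<y_0$ contribute at most $(y_0+1)(s+O(L))$. For the other indices, $a_i/s\ge e^{(i\eta-y_0)/2}\ge1$ when $L_0$ is large. As $E_1(z)\le e^{-z}$ for $z\ge1$, they contribute $O(s+1)$. Using $m\ge e^L$, we obtain
$$\sum_{\rm offers}\psi\le m\left(1+O\left(\frac{\ln L}L\right)\right).\tag{13}$$

*4) The comparison.* Let $\mathbf k$ have $m$ change points, of which $m_j$ lie inside block $j$. Since $\sum_jm_j\le m$ and $\lambda^\circ\ge0$,
$$\Lambda(\mathbf k)\ge\sum_j\hat G_j(m_j)\ge\sum_jG_j(0)-\sum_{\rm offers}(g-\lambda^\circ)_+-\lambda^\circ m.$$
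Together with (10), (11) and (13), this gives
$$\mathbb E\,\mathcal L(\hat{\mathbf k})\le\Lambda(\mathbf k)+R+m\left(\lambda^\circ+1+O\left(\frac{\ln L}L\right)\right).$$
Here $\lambda^\circ+1=\ln(dn/m)+\ln L+\gamma+\zeta$, while $\zeta\le1/L$ and $R=me^{-L}$. □

Theorems 7 and 8 match, including the constant term, whenever $L\to\infty$ and
$$\kappa_1\frac{n\ln n}R\le B\le\frac n{L^2}.$$
Throughout this range, enlarging the window changes the optimal cost per change point by only $o(1)$.

## 5. SEQUENTIAL DMS WITH CANDIDATE LISTS

In the sequential setting of [10], as in Definition 1, the models before the window are fixed. The pseudo-code of SDMS [10, Fig. 2] is more permissive: it retains $K$ candidate histories and chooses among them later. We now treat such algorithms.

We say that an algorithm has *window $B$ and list size $W$* if, for every $t$, the losses up to time $t+B$ and the random bits determine at most $W$ candidates for $(k_0,\dots,k_t)$, one of which is a prefix of the final output.

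**Theorem 9 (Lower bound for candidate lists)** *There is a constant $\delta>0$ such that every algorithm with window $B\le n/2$ and list size $W$, deterministic or randomized, satisfies on some table*
$$\mathbb E\,\mathcal L(\hat{\mathbf k})-\min_{\mathbf k}\mathcal L(\mathbf k)\ge\frac{\delta n}{W^2}-O(\ln n).$$

*Proof.* Let $a=\lfloor T/8\rfloor$. We may assume $W\le a/4$, since otherwise the claim is trivial.

We use a random round table. In round $j\le a$, symbols 0 and 1 are open, with losses $\ln2$ and $16(2j-1)/T$. In each later round exactly one of these two symbols is open, with loss $0$. Symbol 1 is open in a fixed set of $\lceil T/2\rceil$ of the rounds $a+1,\dots,T-a$, and in the first $z$ of the last $a$ rounds. Here $z$ is uniform on $\{0,\dots,a-1\}$.

The list for time $2a$ is independent of $z$. By Lemma 4(a), we may make the output and all candidates regular.

Consider a regular sequence that uses symbol 1 in $u$ of the first $a$ rounds. By (1), its code-length is at least a constant depending only on $z$, plus
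$$f_z(u)=\frac{16u^2}T+2T\,H(p,1-p),\qquad p=\frac{u+z+\lceil T/2\rceil}T\in\left[\frac12,\frac34\right].$$
Choosing the first $u$ rounds attains this bound within $O(\ln n)$.

Regard $u$ and $z$ as real, and put $\beta=2/(p(1-p))\in[8,32/3]$. Then $f_z''=(32-\beta)/T\in[21/T,24/T]$. Also $f_z'(0)\le0$ and $f_z'(a)\ge32a/T-2\ln3>0$. Hence $f_z'$ has a unique zero $u^*(z)\in[0,a]$, and
$$\frac{du^*}{dz}=\frac\beta{32-\beta}\ge\frac13.$$

Each candidate therefore has $|u-u^*(z)|<a/(24W)$ for at most $a/(4W)+1$ values of $z$. With probability at least $1/2$, no candidate is that close. The excess is then at least $\frac{21}{2T}\left(\frac a{24W}\right)^2-O(\ln n)$, and it is always nonnegative. Averaging over $z$ gives the claim. □

Taking $W=K$, we see that SDMS exceeds the batch code-length by $\Omega(n)$ in the worst case, even with a window of half the data.

## 6. CONCLUSION

We have determined the worst-case price of selecting models sequentially under the DMS criterion, for fixed $K$ and $d$ and log-likelihood ratios of order $\ln n$. In the stated ranges of $B$ and $R$, deterministic algorithms guarantee no more than a fixed transition rate does. They pay $\ln(m/R)+o(1)$ per change point beyond $\ln(dn/m)$. Randomization lowers this to $\ln\ln(m/R)+\gamma+o(1)$, which is optimal.

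These bounds concern the criterion of [9],[10], in which one KT estimator runs over the whole sequence. They do not apply to mixture codes or to codes that restart the estimator, and they do not describe average behavior on a stationary source. The optimal dependence on the list size $W$ remains open.
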